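# Approximating Convex Trade-offs by Averaging: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*Papadimitriou and Yannakakis proved that, for a fixed number of nonnegative linear objectives over a convex feasible region, an ε-approximate Pareto curve can be constructed in time polynomial in the instance size and 1/ε if and only if the single-objective problem can be so approximated. We give a short, self-contained proof. For each target vector in a grid, we call the single-objective algorithm repeatedly, weighting the objectives by how far they lag behind the target, and output the average of the answers. The analysis consists of expanding one square. It uses no ellipsoid method, separation theorem, linear programming or polyhedral geometry. When all objectives are maximized, as in the original theorem, the number of calls does not depend on the instance. We also treat the case in which all objectives are minimized, under the original paper's bounds on objective values.*

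## 1. Introduction

Imagine a machine that serves $k$ customers and can divide its time among a huge number of schedules. Given a weight for each customer, we know how to find a schedule whose weighted total service is nearly the largest possible. We have promised customer $i$ an average of $b_i$ units of service a day. How should we keep these promises? A natural rule is to weight each customer, every morning, by the amount we currently owe that customer.

This rule yields a short proof of a basic theorem of *multiobjective optimization*. An *ε-approximate Pareto curve* is a set of feasible solutions such that every feasible solution is matched by one of them, within a factor $1+\epsilon$, in all objectives at once. Papadimitriou and Yannakakis [PY] showed by brief grid arguments that small such sets exist, and that constructing them is equivalent to a gap problem. Their main result on linear objectives, Theorem 3 of [PY], takes more work. It says that, over a convex region and for a fixed number of nonnegative linear objectives, approximating the Pareto curve is no harder than approximating one objective. This is the theorem we reprove.

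Two proofs are announced in [PY]. One, which is not written out there, uses the ellipsoid method and duality. The other, sketched for an exact single-objective algorithm, enumerates weights at all scales and analyzes a rotational cone inscribed in a cone of weights. Diakonikolas and Yannakakis [DY, Dia] developed the enumeration for approximate algorithms. Helfrich et al. [HHRT, HRT] replace the scaling by a multiplicative grid of weights. They treat very small weights by a lifting argument, and pass from weights to solutions by the separation theorem.

The most direct earlier argument that we know is that of Nemesch et al. [NRTW], for mixed-integer linear programs. It grows a polyhedron until none of its facets can be improved by much. It relies on facet enumeration, on bounds for the number and encoding length of facets, and on a grid argument for termination. All these weight-based arguments produce a set whose *convex hull* approximates the curve. A further step, such as solving a linear program for each grid point, is needed to obtain the approximate Pareto curve itself.

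Our proof produces the required solutions directly, from one lemma with a three-line proof (Lemma 1), and invokes no outside result. We first treat maximization, the setting of the general theory in [PY]. For fixed $k$, it turns out that $O(\epsilon^{-k-2})$ single-objective calls suffice, whatever the instance (Theorem 1). That an approximate curve of instance-independent size *exists* in this case was shown by Compton et al. [CLM+]. Since MIN-COST FLOW is the leading example in [PY], we also treat minimization, under the bounds on objective values assumed there (Theorem 2). The equivalence follows (Theorem 3). We have not tried to save calls, and for minimization we make more of them than the enumeration does.

The ingredients are old, and our contribution is to assemble them into this proof. Lemma 1 is an integer version of the argument behind Blackwell's approachability theorem [Bla] and the perceptron bound [Nov]. Its update is the "virtual queue" of network control [Nee]. For approachability with approximate optimization, see [GM]. Closest in method are the algorithms for fractional packing, covering and resource sharing [PST, GKPV], which could also be used to solve the gap problem. They combine the answers to weighted problems using exponential or logarithmic potentials and tuned step lengths, which we can do without. From [GKPV] we take the idea of averaging the single-objective maximizers. For minimization we add a small multiple of the sum of the objectives, a familiar device [SC].

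## 2. Convex Problems and Their Pareto Curves

An instance $x$ of a *linear convex problem* $A$ specifies a nonempty convex set $F\subseteq\mathbb R^n_{\ge0}$ of feasible solutions, and $k$ linear objectives $f=(f_1,\dots,f_k)$ with nonnegative rational coefficients. As in [PY], $k$ is fixed. The objectives are all maximized or all minimized.[^1]

Inequalities, floors and positive parts $z^+=\max(z,0)$ of vectors are taken coordinatewise. A number added to or compared with a vector stands for the vector with that number in every coordinate.

An *ε-approximate Pareto curve* $P_\epsilon(x)$ is a subset of $F$ that contains, for every $s^*\in F$, a solution $s$ with

$$(1+\epsilon)f(s)\ge f(s^*)\quad\text{(maximization)},\qquad f(s)\le(1+\epsilon)f(s^*)\quad\text{(minimization)}.$$

An *FPTAS for the single-objective problem* takes $F$, one linear objective with nonnegative rational coefficients, and $\epsilon$. It returns a rational feasible solution within a factor $1+\epsilon$ of optimal, in time polynomial in its input size and $1/\epsilon$.

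We may assume $\epsilon\le1$. Throughout, let

$$m=\lceil 6/\epsilon\rceil,\qquad \rho=1+1/m,\qquad\text{so that}\qquad \rho^4\le e^{2\epsilon/3}\le 1+\epsilon\le2 .$$

We write $\mathrm{Opt}(h)$ for the solution that the FPTAS returns for the objective $h$, when run with ratio $\rho$.

## 3. Weighting by Deficits

In the following lemma, $u^t$ is the amount by which round $t$ misses the target, and $w^t$ is the accumulated deficit. The floors serve only to keep the numbers short.

**Lemma 1** *Let $L$ be a positive integer, let $N=kL^2$, and let $u^1,\dots,u^N\in[-L,L]^k$. Define $w^0=0$ and $w^t=(w^{t-1}+\lfloor u^t\rfloor)^+$. If $w^{t-1}\cdot u^t\le0$ for all $t$, then $\frac1N\sum_t u^t\le2$.*

**Proof:** Since $w^{t-1}\ge0$, we have $w^{t-1}\cdot\lfloor u^t\rfloor\le0$. Hence, in the Euclidean norm,

$$\|w^t\|^2\le\|w^{t-1}+\lfloor u^t\rfloor\|^2\le\|w^{t-1}\|^2+kL^2 .$$

So $\|w^N\|^2\le NkL^2=N^2$. Summing $u^t\le w^t-w^{t-1}+1$ over $t$ gives $\sum_t u^t\le w^N+N\le2N$. □

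To apply the lemma we must keep the objective values bounded, and make an additive error harmless.

### 3.1. The Maximization Case

One choice of units does both. Compute $a^i=\mathrm{Opt}(f_i)$ for each $i$. If $f_i(a^i)=0$, then $f_i$ vanishes on $F$ and can be discarded. (If all objectives vanish, any one solution is a $P_\epsilon(x)$.) So assume that $f_i(a^i)>0$ for all $i$, and let $a=\frac1k\sum_i a^i\in F$. Every $s\in F$ satisfies $f_i(s)\le\rho f_i(a^i)\le 2kf_i(a)$. Rescaling an objective does not change the approximate Pareto curves, so we rescale to obtain

$$f(a)=6m,\qquad\text{and hence}\qquad 0\le f(s)\le L:=12km\quad\text{for all }s\in F.$$

With $N=kL^2$, the algorithm is the following.

> for each target $b\in\{0,\dots,L\}^k$ do
> &emsp;$w:=0$
> &emsp;for $t=1,\dots,N$ do
> &emsp;&emsp;$s^t:=\mathrm{Opt}(w\cdot f)$
> &emsp;&emsp;$w:=(w+\lfloor b-f(s^t)\rfloor)^+$
> &emsp;output $\bar s=\frac1N\sum_t s^t$

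**Theorem 1** *For a linear convex maximization problem with a single-objective FPTAS, and fixed $k$, this algorithm constructs a $P_\epsilon(x)$ in time polynomial in $|x|$ and $1/\epsilon$. It makes $O(\epsilon^{-k-2})$ calls to the FPTAS.*

**Proof:** The outputs are feasible by convexity. Given $s^*\in F$, move it slightly toward $a$, to the feasible solution $s'=(ms^*+a)/(m+1)$. Then $f(s')=(f(s^*)+6)/\rho$. Consider the target $b=\lfloor f(s')/\rho\rfloor\in\{0,\dots,L\}^k$. In each round for this target, the guarantee of the FPTAS gives

$$w\cdot f(s^t)\ \ge\ w\cdot f(s')/\rho\ \ge\ w\cdot b .$$

So Lemma 1 applies to $u^t=b-f(s^t)\in[-L,L]^k$. Since $\rho^2\le 1+\epsilon\le2$, it yields

$$f(\bar s)\ \ge\ b-2\ \ge\ \frac{f(s^*)+6}{\rho^2}-3\ \ge\ \frac{f(s^*)}{1+\epsilon}.$$

There are $k+(L+1)^kN=O(\epsilon^{-k-2})$ calls. For every target the weights are integers between $0$ and $NL$, so all queries, answers and averages have polynomial length. □

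### 3.2. The Minimization Case

Here we use bounds on the objective values. For some polynomial $p=p(|x|)$, we assume:

$(*)$ *Each $f_i$ is at most $2^p$ on $F$, and on the solutions returned by the FPTAS it is either $0$ or at least $2^{-p}$.*

This follows from the standing assumption of [PY], which imposes both bounds on all feasible solutions.

Instead of moving the solution slightly toward $a$, we now move the weights slightly toward uniform. Let $L=km(2m+2)$, $N=kL^2$ and $\tau=2^{-p}/(2N)$. Let $B$ be the set of those numbers $\tau,\tau\rho,\tau\rho^2,\dots$ that are at most $2^{p+1}$.

> for each target $b\in B^k$ do
> &emsp;$w:=0$, and $g_i:=2mf_i/b_i$ for all $i$
> &emsp;for $t=1,\dots,N$ do
> &emsp;&emsp;$W:=\max(1,\sum_i w_i)$, and $c:=w+W/(km)$
> &emsp;&emsp;$s^t:=\mathrm{Opt}(c\cdot g)$
> &emsp;&emsp;$w:=(w+\lfloor g(s^t)-(2m+2)\rfloor)^+$
> &emsp;output $\bar s=\frac1N\sum_t s^t$

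**Theorem 2** *For a linear convex minimization problem with a single-objective FPTAS, under $(*)$ and for fixed $k$, this algorithm constructs a $P_\epsilon(x)$ in time polynomial in $|x|$ and $1/\epsilon$.*

**Proof:** Again the outputs are feasible. Given $s^*\in F$, let $b_i$ be the least number $\tau\rho^j$, $j\ge0$, that is at least $\rho f_i(s^*)$. Either $b_i=\tau$ or $b_i<\rho^2f_i(s^*)\le 2^{p+1}$, so $b\in B^k$. For this target $\rho\, g(s^*)\le2m$. In each round $\sum_i c_i\le\rho W$, and therefore

$$c\cdot g(s^t)\ \le\ \rho\,c\cdot g(s^*)\ \le\ 2m\rho W\ =\ (2m+2)W .$$

Put $u^t=g(s^t)-(2m+2)$. Because $c\ge W/(km)$, the displayed inequality gives $0\le g(s^t)\le L$, so $u^t\in[-L,L]^k$. Because $c\ge w$, and either $w=0$ or $W=\sum_iw_i$, it also gives $w\cdot u^t\le0$. By Lemma 1, $g(\bar s)\le2m+4\le2m\rho^2$, that is, $f(\bar s)\le\rho^2b$.

If $b_i>\tau$, it follows that $f_i(\bar s)\le\rho^4f_i(s^*)\le(1+\epsilon)f_i(s^*)$. If $b_i=\tau$, then $\sum_tf_i(s^t)\le N\rho^2\tau<2^{-p}$. By $(*)$ every term of this sum is $0$, so $f_i(\bar s)=0$.

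There are $|B|^kN$ calls, where $|B|=O(m(p+\log N))$, and the members of $B$ have polynomial length. For every target the entries of $w$ are integers between $0$ and $2mN2^p/\tau$. So all queries, answers and averages have polynomial length. □

We have arrived at the theorem of Papadimitriou and Yannakakis.

**Theorem 3** *Let $A$ be a linear convex problem with a fixed number of objectives, either all maximized, or all minimized under $(*)$. A $P_\epsilon(x)$ can be constructed in time polynomial in $|x|$ and $1/\epsilon$ if and only if the single-objective version of $A$ has an FPTAS.*

**Proof:** *(If)* This is Theorem 1 or Theorem 2.

*(Only if)* Given one objective, take $k$ copies of it, construct a $P_\epsilon(x)$, and return its best member. □

[^1]: The theorem does not extend to a mixture of the two unless P = NP. Given a graph on $n$ vertices, let $F\subseteq[0,1]^{n+1}$ be the convex hull of the all-ones vector and the vectors $(0,\chi_I)$, where $\chi_I$ ranges over the incidence vectors of independent sets. Every nonnegative objective is minimized at the zero vector and maximized at the all-ones vector. Now minimize the first coordinate and maximize the sum of the others. In a $\frac1n$-approximate Pareto curve, the best sum among members with first coordinate $0$ rounds up to the independence number.
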